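\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}[thm]{Hypotheses}
\newtheorem*{pone}{Problem 1}
\newtheorem*{ponep}{Problem 1$'$}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}{Example}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\EE}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\Ht}{\widetilde{\mathcal H}}
\newcommand{\Hh}{\widehat{\mathcal H}}
\newcommand{\CV}{\mathcal C_V}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

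\begin{document}

\begin{frontmatter}
\title{Indefinite least squares with a prescribed Gram matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An indefinite least squares problem with $k$ right-hand sides is studied, in which the indefinite Gram matrix of the constraint residuals is prescribed. This amounts to $k^2$ nonconvex quadratic equations. For every finite $k$ and every feasible Gram matrix, solutions exist for all data if and only if a uniform positivity condition holds and two explicit min--max values are attained. The case of a single neutral residual is a theorem of Gonzalez Zerbo, Maestripieri and Mart\'inez Per\'ia. If $k$ and both indices of the constraint space are infinite, and the operator in the objective is bounded below, attainment is replaced by the divergence of two series.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Many questions in numerical linear algebra, statistics and quantum chemistry lead to minimizing a quadratic function of a matrix whose columns have prescribed inner products. In finite dimensions they take the form
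\begin{alignat*}{2}
&\text{minimize}\quad&&\tr(X^*AX)-2\re\tr(U^*X)\\
&\text{subject to}\quad&&X^*BX=\Gamma,
\end{alignat*}
with $X\in\mathbb C^{n\times k}$ and $A,B,\Gamma$ Hermitian. If $B$ is positive definite this is a Procrustes problem \cite{Sch}. If $B$ is indefinite, the case $U=0$ is the subject of the trace minimization principles \cite{KV,LL}, and Riemannian algorithms are also available \cite{TS}.

In infinite dimensions the feasible set need not be weakly closed, so even a coercive objective may have no minimum. This paper determines when the following indefinite least squares problem has solutions.

\begin{pone}
Let $\HH$ be a Hilbert space, let $\KK$ and $\EE$ be Krein spaces, and let $T:\HH\to\KK$ and $V:\HH\to\EE$ be bounded operators, with $V$ onto. Fix $k\in\mathbb N\cup\{\infty\}$ and a Hermitian $k\times k$ matrix $\Gamma$ of trace class. For square summable $k$-tuples $(w_j)$ in $\KK$ and $(z_j)$ in $\EE$, decide whether
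\[
\min\sum_j[Tx_j-w_j,Tx_j-w_j],\quad\text{subject to }\ [Vx_j-z_j,Vx_i-z_i]=\Gamma_{ij}\ \text{ for all }i,j,
\]
is attained at some square summable $k$-tuple $(x_j)$ in $\HH$.
\end{pone}

We call Problem 1 \emph{always solvable} if the minimum is attained for all $(w_j)$ and $(z_j)$. For $\Gamma=0$ the constraint says that the residuals $Vx_j-z_j$ span a neutral subspace.

The case $k=1$, $\Gamma=0$ was settled by Gonzalez Zerbo, Maestripieri and Mart\'inez Per\'ia \cite[Thm.~4.10]{GMM}. They assume that $T$ has closed range, that $T^\#T$ and $V^\#V$ are indefinite, and that $N(T)\cap N(V)=\{0\}$. Put
\[
\CV=\{x\in\HH:[Vx,Vx]=0\},\qquad \mathcal P^\pm(V)=\{x\in\HH:\pm[Vx,Vx]>0\}.
\]
Their theorem states that the problem is always solvable if and only if, for some $\alpha>0$,
\begin{equation}\label{U}
[Ty,Ty]\ge\alpha\|y\|^2\quad\text{for every }y\in\CV,
\end{equation}
and $[Tx,Tx]/|[Vx,Vx]|$ attains its infimum on each of the sets $\mathcal P^\pm(V)$. Building on their study of pencils \cite{GMMp}, the same authors later treated a general equality or inequality constraint \cite{GMMq}. These results concern one scalar constraint. Unconstrained least squares problems for operators in Krein spaces are studied in \cite{CMM}.

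Write $A=T^\#T$ and $B=V^\#V$, and regard tuples as Hilbert--Schmidt operators. The substitution $x_j=V^\dag z_j+y_j$ turns Problem 1 into the following one.

\begin{ponep}
For $U=T^\#W$ with $W\in\KK^k$, decide whether
\[
f_U(Y):=\ip{AY}{Y}-2\re\ip{Y}{U}
\]
has a minimum on $\{Y\in\HH^k:Y^*BY=\Gamma\}$.
\end{ponep}

The main obstacle for $k\ge2$ is the loss of Lagrangian duality. The proofs in \cite{GMM,GMMq} rest on a normal equation with a positive semidefinite pencil. Strong duality is known for real quadratic matrix programs with at most $k$ constraints, under regularity assumptions \cite{Beck}. Here there are $k^2$ constraints, and a solution may admit no such normal equation, even in $\mathbb C^4$ (Remark \ref{gap}).

\medskip

The contents are arranged as follows. Section \ref{S2} fixes the notation and introduces the min--max values
\begin{equation}\label{theta}
\theta_j^\pm=\inf_{\substack{\dim\M=j\\ \M\setminus\{0\}\subseteq\mathcal P^\pm(V)}}\ \max_{x\in\M\setminus\{0\}}\frac{[Tx,Tx]}{|[Vx,Vx]|}.
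\end{equation}

In Section \ref{S3} we show that \eqref{U} is necessary, without assuming that $R(T)$ is closed when $k$ is finite. We then embed the problem in a relaxed one which always has a minimizer.

Section \ref{S4} contains the main result, Theorem \ref{main}. For finite $k$, Problem 1 is always solvable if and only if \eqref{U} holds and $\theta^+_{m_+}$ and $\theta^-_{m_-}$ are attained. If $\kappa_\pm$ are the indices of $\EE$, and $\Gamma$ has $p$ positive and $q$ negative eigenvalues, then
\[
m_+=\min\{k,\kappa_+,\kappa_-+p\},\qquad m_-=\min\{k,\kappa_-,\kappa_++q\},
\]
except in one explicit situation, with $T$ not injective, where one of these numbers may be smaller. For $k=1$ both equal $1$, and \cite[Thm.~4.10]{GMM} follows.

In Section \ref{S5} we take $k=\kappa_+=\kappa_-=\infty$ and $T$ bounded below. Attainment of all the min--max values is then not enough. With $\theta_\infty^\pm=\lim_j\theta_j^\pm$, Theorem \ref{inf} says that the problem is always solvable if and only if \eqref{U} holds and
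\[
\sum_{j}(\theta_\infty^+-\theta_j^+)=\sum_j(\theta_\infty^--\theta_j^-)=\infty .
\]

Section \ref{S6} applies both theorems to the indefinite Procrustes problem.

\section{Preliminaries}\label{S2}

All spaces are complex and separable. The range, nullspace and Moore--Penrose inverse of an operator $S$ are written $R(S)$, $N(S)$ and $S^\dag$. A selfadjoint $S$ is \emph{positive definite} if $S\ge\alpha I$ for some $\alpha>0$, and \emph{indefinite} if its quadratic form takes both signs.

Let $\ell^2_k$ be $\mathbb C^k$ for finite $k$, and $\ell^2$ for $k=\infty$. The space $\HH^k$ of square summable $k$-tuples has inner product $\ip{Y}{U}=\sum_j\ip{y_j}{u_j}$. A tuple $Y$ is identified with the operator $\ell^2_k\to\HH$ sending the $j$th basis vector to $y_j$. We write $y\xi^*$ for the operator $\eta\mapsto\ip{\eta}{\xi}y$. A change of orthonormal basis in $\ell^2_k$ does not affect Problem 1$'$, so $\Gamma$ may be taken diagonal.

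Two facts from convex analysis will be used \cite{Ph}. A real valued upper semicontinuous concave function on a Banach space is continuous. If the space is separable, such a function is G\^ateaux differentiable at some point (Mazur's theorem).

\subsection{Krein spaces}

A Krein space $(\EE,[\cdot,\cdot])$ is the orthogonal direct sum of subspaces $\EE_\pm$ such that $(\EE_\pm,\pm[\cdot,\cdot])$ are Hilbert spaces, see \cite{AI}. It carries the norm of the corresponding Hilbert sum, and its \emph{indices} are $\kappa_\pm=\dim\EE_\pm$. One has
\[
\|z\|=\sup_{\|z'\|\le1}|[z,z']|.
\]
The adjoint of $V:\HH\to\EE$ is defined by $[Vx,z]=\ip{x}{V^\#z}$. A subspace is \emph{nonpositive} if $[z,z]\le0$ on it, and \emph{neutral} if $[z,z]=0$ on it.

\subsection{Farkas' Lemma and min--max values}

The next statement goes back to Krein and \v Smul'jan, see \cite[Ch.~1, Lemma 1.35 and Cor.~1.36]{AI}.

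\begin{prop}\label{farkas}
Let $S$ and $B$ be bounded selfadjoint operators, with $B$ indefinite. If $\ip{Sx}{x}\ge0$ whenever $\ip{Bx}{x}=0$, then $S+\rho B\ge0$ for some $\rho\in\mathbb R$.
\end{prop}

In particular, if $B=V^\#V$ is indefinite, then \eqref{U} holds if and only if $A+\rho B$ is positive definite for some $\rho$.

The values \eqref{theta} are defined for finite $j$ with $1\le j\le\kappa_\pm$. We say that $\theta_j^\pm$ is \emph{attained} if some subspace $\M$ realizes the infimum.

For a bounded selfadjoint $S$, the classical min--max values are the numbers $\inf_{\dim\M=j}\max_{x\in\M,\|x\|=1}\ip{Sx}{x}$. They list, with multiplicity, the eigenvalues of $S$ below $\min\sigma_{\rm ess}(S)$, and they equal $\min\sigma_{\rm ess}(S)$ once these are exhausted \cite[\S XIII.1]{RS}.

\section{Indefinite least squares problems with a Gram constraint}\label{S3}

Let $p$ and $q$ be the numbers of positive and negative eigenvalues of $\Gamma$, counted with multiplicity. The following assumptions stand for the rest of the paper.

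\begin{hyp}\label{H}
The operator $V$ is onto, $B$ is indefinite, $N(T)\cap N(V)=\{0\}$, $p\le\kappa_+$ and $q\le\kappa_-$. Moreover, $A$ is indefinite or $T$ is bounded below.
\end{hyp}

The inequalities on $p$ and $q$ say exactly that the feasible set is nonempty. For $W\in\KK^k$, let $g(W)$ be the infimum of $f_{T^\#W}$ on that set.

\begin{lem}\label{lower}
If Problem 1 is always solvable, then $g$ is continuous and concave, and there are $\alpha>0$ and $\rho\in\mathbb R$ such that
\[
\ip{(A+\rho B)x}{x}\ge\alpha\|Tx\|^2\quad\text{for every }x\in\HH.
\]
\end{lem}

\begin{proof}
The function $g$ is finite and is an infimum of continuous affine functions. Hence it is concave and continuous, and $g\ge-C$ on some ball $\|W\|\le\delta$, with $C,\delta>0$. Optimizing over this ball gives
\begin{equation}\label{lin}
\ip{AY}{Y}\ge2\delta\|TY\|-C\quad\text{for every feasible }Y.
\end{equation}

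Fix a feasible $Y$. Given $e\in\CV$, put $b=Y^*Be$. Let $\xi=ib/\|b\|$ if $b\neq0$, and let $\xi$ be any unit vector otherwise. Then $b\xi^*+\xi b^*=0$, so $Y+te\xi^*$ is feasible for every real $t$. Averaging \eqref{lin} over $\pm t$ we get
\[
t^2\ip{Ae}{e}\ge2\delta|t|\,\|Te\|-C',\qquad C':=C+|\ip{AY}{Y}|.
\]
If $Te\ne0$, the choice $t=C'/(\delta\|Te\|)$ yields $\ip{Ae}{e}\ge\alpha\|Te\|^2$ with $\alpha=\delta^2/C'$. This inequality is trivial if $Te=0$. Now apply Proposition \ref{farkas} to $A-\alpha T^*T$.
\end{proof}

\begin{rem}\label{trunc}
Suppose that $k=\infty$ and $\Gamma=\Gamma'\oplus0$, where $\Gamma'$ has finite order $k'$. If the problem is always solvable, then so is the one with $k'$ and $\Gamma'$. Indeed, complete the data by zeros. The entries $y_j$, $j>k'$, of a solution lie in $\CV$. By Lemma \ref{lower}, replacing them by zero does not increase the objective.
\end{rem}

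\begin{prop}\label{unif}
Assume that $\Gamma$ has finite rank or that $T$ is bounded below. If Problem 1 is always solvable, then \eqref{U} holds.
\end{prop}

\begin{proof}
For $T$ bounded below this follows from Lemma \ref{lower}. Otherwise $A$ is indefinite, so the number $\rho$ in that lemma is not zero. By Remark \ref{trunc} we may assume $k<\infty$. Put
\[
\ip{x}{x'}_\rho=[Tx,Tx']+\rho[Vx,Vx'].
\]
Then $\alpha\|Tx\|^2\le\|x\|_\rho^2$, and hence $|\rho|\,|[Vx,Vx]|\le(1+\alpha^{-1})\|x\|_\rho^2$. By polarization, $|[Vx,Vx']|\le c\|x\|_\rho\|x'\|_\rho$. Taking $x'=V^\dag z$ with $\|z\|\le1$ gives $\|Vx\|\le c'\|x\|_\rho$.

Thus $\|\cdot\|_\rho$ is a norm, and $T$ and $V$ extend continuously to the completion $\Hh$. So do the objective and the constraint. By the open mapping theorem, it suffices to prove that $\Hh=\HH$.

Let $\mathcal L$ and $\M$ be the nullspaces of the extensions of $T$ and $V$, respectively. The map $I-V^\dag V$ is a continuous projection of $\Hh$ onto $\M$ which sends $\HH$ onto $N(V)$. Hence $N(V)$ is dense in $\M$, and the feasible tuples of $\HH^k$ are dense in those of $\Hh^k$. Every solution is therefore also a minimizer in $\Hh^k$.

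Choose a point $W$ where $g$ is G\^ateaux differentiable, and a solution $Y\in\HH^k$ for $W$. Any minimizer $Y'\in\Hh^k$ for $W$ gives an affine majorant of $g$ touching it at $W$. Its linear part $W'\mapsto-2\re\sum_j[Ty_j',w_j']$ must be the derivative of $g$, so $TY'=TY$. If $P$ is the orthogonal projection of $\Hh$ onto $\mathcal L$, this means that $(I-P)Y'=(I-P)Y=:X_0$.

For $l\in\mathcal L$ we have $\ip{x}{l}_\rho=\rho[Vx,Vl]$. Hence, for $X\in(\mathcal L^\perp)^k$ and $L\in\mathcal L^k$, the tuple $X+L$ is feasible exactly when
\[
L^*L=S(X):=\rho\big(\Gamma-([Vx_j,Vx_i])_{i,j}\big),
\]
the adjoint being taken in $\Hh$.

We claim that $S(X_0)$ is singular. Otherwise $S(X)$ is positive definite for $X$ near $X_0$, and $X+PY\,S(X_0)^{-1/2}S(X)^{1/2}$ is feasible. The objective does not depend on the component in $\mathcal L$, so $X_0$ is an unconstrained local minimizer. This forces $A\ge0$, a contradiction.

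Fix a unit vector $\xi\in N(S(X_0))$. Every minimizer $Y'\in\Hh^k$ for $W$ satisfies $PY'\xi=0$, and thus $Y'\xi=Y\xi$. Given $n\in\M$, let $Y''\in\HH^k$ be a solution for the data $W+(Tn)\xi^*$. Translation by $n\xi^*$ preserves feasibility, so $Y''-n\xi^*$ is a minimizer for $W$. Therefore $n=Y''\xi-Y\xi\in\HH$. Hence $\M\subseteq\HH$, and $\Hh=\M+R(V^\dag)=\HH$.
\end{proof}

We now define the indices that enter the main theorem. Put
\[
d_+=\min\{k,\kappa_+,\kappa_-+p\},\qquad d_-=\min\{k,\kappa_-,\kappa_++q\},
\]
and let $s$ be the supremum of the dimensions of the nonpositive subspaces of $R(T)$. We set $m_\pm=d_\pm$, with the following exceptions when $T$ is not injective:
\begin{equation}\label{m}
\begin{aligned}
m_+&=\min\{d_+,s\}&&\text{if $p=0$ and $A+\lambda B$ is invertible for all $\lambda>0$},\\
m_-&=\min\{d_-,s\}&&\text{if $q=0$ and $A+\lambda B$ is invertible for all $\lambda<0$}.
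\end{aligned}
\end{equation}
In these cases $A$ is indefinite, so $s\ge1$. Thus $m_\pm\geq1$ always.

For the rest of this section assume \eqref{U}, and fix $\rho$ such that $A_\rho:=A+\rho B$ is positive definite. We use a variant of the reduction in \cite{GMMp,GMM}. The operator $A_\rho^{-1}B$ is selfadjoint for $\ip{A_\rho\,\cdot}{\cdot}$, its range is closed, and its nullspace is $N(V)$. Let $\HH_\pm$ be its positive and negative spectral subspaces. The decomposition
\[
\HH=\HH_+\oplus\HH_-\oplus N(V)
\]
is orthogonal for both forms $[T\cdot,T\cdot]$ and $[V\cdot,V\cdot]$, and $\dim\HH_\pm=\kappa_\pm$.

Give $\HH$ the equivalent inner product which makes this sum orthogonal, and equals $\pm[V\cdot,V\cdot]$ on $\HH_\pm$ and $[T\cdot,T\cdot]$ on $N(V)$. This changes neither Problem 1 nor the numbers $\theta_j^\pm$ and $m_\pm$. Now
\[
A=A_+\oplus A_-\oplus I,\qquad B=I\oplus(-I)\oplus0,
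\]
and the operators $A_\pm\pm\rho I$ are positive definite. Components in $\HH_\pm$ are denoted by $x^\pm$ and $Y^\pm$.

If $\kappa_\pm=\infty$, let $a_\pm=\min\sigma_{\rm ess}(A_\pm)$, and let $\N_\pm$ be the spectral subspace of $A_\pm$ for $(-\infty,a_\pm]$. It has an orthonormal basis of eigenvectors, and
\begin{equation}\label{strict}
\ip{Ax}{x}>a_\pm\|x\|^2\quad\text{for }0\ne x\in\HH_\pm\ominus\N_\pm.
\end{equation}
If $\kappa_\pm<\infty$, let $\N_\pm=\HH_\pm$. Finally, put $\nu_\pm=\dim\N_\pm$, $\D=R(T^\#)$ and $\D_+=\D\cap\HH_+$.

\begin{lem}\label{dict}
\begin{enumerate}[label=\roman*)]
\item The $\theta_j^\pm$ are the min--max values of $A_\pm$, and $\theta_j^\pm$ is attained if and only if $j\le\nu_\pm$.
\item Let $\rho\ge0$. Then $\D=\D_+\oplus\HH_-\oplus N(V)$, $R(A_+)\subseteq\D_+$, $\dim\D_+=\dim T(\HH_+)$ and $m_+=d_+$. Moreover, $A+\lambda B$ is invertible for all $\lambda<0$ if and only if $A_+\le0$, and in that case $s=\dim\D_+$.
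\end{enumerate}
\end{lem}

\begin{proof}
i) Let $\M$ compete for $\theta_j^+$, with maximum $\theta$. Then $\theta>-\rho$, so $A_-+\theta I\ge0$ and
\[
\ip{(A_+-\theta I)x^+}{x^+}\le\ip{(A-\theta B)x}{x}\le0,\qquad x\in\M.
\]
Since $x\mapsto x^+$ is injective on $\M$, only subspaces of $\HH_+$ need be considered. If $j\le\nu_+$, a span of eigenvectors attains $\theta_j^+$. If $j>\nu_+$, then $\theta_j^+=a_+$, and every $j$-dimensional subspace of $\HH_+$ contains a vector as in \eqref{strict}. The other sign is symmetric.

ii) Here $A_-$ is positive definite and $R(A)\subseteq\D$, which gives the first two claims. Consequently $\D_+$ is the range of the adjoint of $T|_{\HH_+}$, which gives the third.

The pencil is not invertible at $\lambda=\theta_1^->0$, so $m_+=d_+$. For $\lambda<0$ it is invertible exactly when $-\lambda\notin\sigma(A_+)$. If $A_+\le0$, then $R(T)$ is the sum of the nonpositive subspace $T(\HH_+)$ and the subspace $T(\HH_-\oplus N(V))$. The latter meets every nonpositive subspace only in $0$, so $s=\dim T(\HH_+)$.
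\end{proof}

The component of $Y$ in $N(V)$ is unconstrained, and its optimal value is the corresponding component of $U$. From now on we discard this summand, so that $B^2=I$.

A minimizing sequence may lose part of its Gram matrix in a weak limit. We record the loss in an additional space. This device is in the spirit of the relaxed orthonormality constraints of Lieb and Simon \cite{LS} and of Lions' problem at infinity \cite{Lions}.

If $\kappa_\pm=\infty$, put $\Ht_\pm=\HH_\pm\oplus\ell^2$, and let $A$ and $B$ act on the \emph{added summand} $\ell^2$ as $a_\pm I$ and $\pm I$. If $\kappa_\pm<\infty$, put $\Ht_\pm=\HH_\pm$. On $\Ht=\Ht_+\oplus\Ht_-$ the operator $A_\rho$ is still positive definite, and $Y^\pm$ now denotes the component in $\Ht_\pm$. For $U\in\HH^k$, the \emph{relaxed problem} is to minimize $f_U$ on $\{Y\in\Ht^k:Y^*BY=\Gamma\}$. On this set
\begin{equation}\label{coer}
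f_U(Y)=\ip{A_\rho Y}{Y}-2\re\ip{Y}{U}-\rho\tr\Gamma .
\end{equation}

\begin{lem}\label{comp}
For every bounded sequence $(Y_n)$ in $\Ht^k$ there is $Y\in\Ht^k$ such that, along a subsequence:
\begin{enumerate}[label=\roman*)]
\item $\ip{Y_n}{U}\to\ip{Y}{U}$ for every $U\in\HH^k$;
\item $(Y_n^\pm)^*Y_n^\pm\to(Y^\pm)^*Y^\pm$ entrywise;
\item $\ip{A_\rho Y}{Y}\le\liminf\ip{A_\rho Y_n}{Y_n}$.
\end{enumerate}
\end{lem}

\begin{proof}
Treat each sign separately. If $\kappa_\pm<\infty$, take a weak limit; each entry then converges in norm.

Otherwise, pass to a subsequence such that the components of $Y_n^\pm$ in $\HH_\pm$ converge weakly to some $X$, and such that $X_n^*X_n\to\Delta$ entrywise, where $X_n=Y_n^\pm-X$. Then $\Delta\ge0$, and $\tr\Delta<\infty$ by Fatou's lemma. Let $Y^\pm=X\oplus\Delta^{1/2}$, with the second term placed in the added summand.

The cross terms between $X$ and $X_n$ tend to zero, so i) and ii) hold. The negative part of $A-a_\pm I$ on $\Ht_\pm$ is compact and supported in $\HH_\pm$. Hence the entries of $X_n$ satisfy
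\[
\liminf_n\ip{A_\rho x_{n,j}}{x_{n,j}}\ge(a_\pm\pm\rho)\Delta_{jj}.
\]
This proves iii) for each entry, and Fatou's lemma allows summation over $j$.
\end{proof}

\begin{prop}\label{relax}
The relaxed problem has a minimizer, and its minimum equals the infimum of Problem 1$'$. Thus the solutions of Problem 1$'$ are the relaxed minimizers lying in $\HH^k$.
\end{prop}

\begin{proof}
A minimizer exists by \eqref{coer} and Lemma \ref{comp}.

Suppose $\kappa_\pm=\infty$, and let $(b_i)$ and $(b_i')$ be orthonormal bases of $\HH_\pm$ and of the added summand. The spectral subspace of $A_\pm$ for $[a_\pm-\frac1n,a_\pm+\frac1n]$ is infinite dimensional. Choose in it orthonormal vectors $c_{n,1},\dots,c_{n,n}$ orthogonal to $b_1,\dots,b_n$. Let $\Phi_n^\pm:\Ht_\pm\to\HH_\pm$ be a unitary with $b_i\mapsto b_i$ and $b_i'\mapsto c_{n,i}$ for $i\le n$. If $\kappa_\pm<\infty$, let $\Phi_n^\pm=I$.

Put $\Phi_n=\Phi_n^+\oplus\Phi_n^-$. Then $\Phi_n^*B\Phi_n=B$. Testing on basis vectors shows that $\Phi_n^*A\Phi_n\to A$ weakly, and that $\ip{\Phi_nx}{u}\to\ip{x}{u}$ for $x\in\Ht$ and $u\in\HH$. So if $Y\in\Ht^k$ is feasible, then $\Phi_nY\in\HH^k$ is feasible, and $f_U(\Phi_nY)\to f_U(Y)$ by dominated convergence.
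\end{proof}

\section{Necessary and sufficient conditions for solvability with arbitrary data}\label{S4}

Until Theorem \ref{main} we assume \eqref{U} and keep the notation above. Changing the signs of $\Gamma$ and of the inner product of $\EE$ interchanges $+$ with $-$, $p$ with $q$, and $\rho$ with $-\rho$. So we also assume $\rho\ge0$.

We start with sufficiency. The first lemma combines concavity with the classical solution of the Procrustes problem by polar decomposition \cite{Sch}.

\begin{lem}\label{absorb}
Let $C\le0$ be a bounded operator on a Hilbert space $\N$, and let $X,U\in\N^k$. Let $S\ge X^*X$ have finite rank, at most $\dim\N$. Then there is $X'\in\N^k$ with $X'^*X'=S$ and
\[
\ip{CX'}{X'}-2\re\ip{X'}{U}\le\ip{CX}{X}-2\re\ip{X}{U}.
\]
\end{lem}

\begin{proof}
Write $X=QS^{1/2}$ with a contraction $Q:R(S)\to\N$, and let $M$ be the restriction of $(U-CX)S^{1/2}$ to $R(S)$. By the rank assumption, $M=Q'|M|$ for an isometry $Q':R(S)\to\N$. For $X'=Q'S^{1/2}$ we have
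\[
\re\ip{X'-X}{U-CX}=\tr|M|-\re\tr(M^*Q)\ge0.
\]
The left side of the asserted inequality minus its right side is
\[
\ip{C(X'-X)}{X'-X}-2\re\ip{X'-X}{U-CX}\le0.\qedhere
\]
\end{proof}

\begin{cor}\label{back}
Let $U\in\HH_\pm^k$, and let $Y\in\Ht_\pm^k$ have finite rank, at most $\nu_\pm$. Then there is $X\in\HH_\pm^k$ with $X^*X=Y^*Y$ and $f_U(X)\le f_U(Y)$.
\end{cor}

\begin{proof}
We may assume $\kappa_\pm=\infty$. Let $Y_1,Y_2,Y_3$ be the components of $Y$ in $\N_\pm$, in $\HH_\pm\ominus\N_\pm$ and in the added summand. Apply Lemma \ref{absorb} in $\N_\pm$ to $Y_1$, with $C=A-a_\pm I$, $S=Y_1^*Y_1+Y_3^*Y_3$ and the component of $U$ in $\N_\pm$. Then add $Y_2$ to the resulting tuple.
\end{proof}

\begin{prop}\label{suff}
If $d_+$ and $d_-$ are finite and $\nu_\pm\ge m_\pm$, then Problem 1 is always solvable.
\end{prop}

\begin{proof}
Let $U=T^\#W$, and let $Y$ be a relaxed minimizer. The objective splits as $f_{U^+}(Y^+)+f_{U^-}(Y^-)$, and the constraint reads
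\begin{equation}\label{split}
(Y^+)^*Y^+=\Gamma+(Y^-)^*Y^-.
\end{equation}
Hence every feasible tuple satisfies $\rank Y^\pm\le d_\pm$. Since $\nu_+\ge m_+=d_+$, Corollary \ref{back} moves the positive component of any minimizer into $\HH_+$. It does the same for the negative component if $\nu_-\ge d_-$. By Proposition \ref{relax}, it remains to find a minimizer $X$ with $X^-\in\HH_-^k$ when $m_-\le\nu_-<d_-$.

In that case $\kappa_-=\infty$, $\Gamma\ge0$, $A_+\le0$ and $\dim\D_+=s\le\nu_-$, by \eqref{m} and Lemma \ref{dict}. Since $A_+$ has finite rank, $a_+=0$ if $\kappa_+=\infty$. So $A\le0$ on $\Ht_+$, and $\Xi:=U^+-AY^+$ has range in $\D_+$. Put
\[
\F=N(Y^+)^\perp,\qquad\F_0=\F\cap N(\Xi),\qquad\F_1=\F\ominus\F_0 .
\]
Then $\dim\F\le d_+$ and $\dim\F_1\le s$. By \eqref{split}, $\Gamma$ and $Y^-$ vanish on $\F^\perp$.

Define $X^-$ on $\F_1$ by applying Corollary \ref{back} to $Y^-|_{\F_1}$ and $U^-|_{\F_1}$. On $\F_0$ let it be the component of $Y^-$ in $\HH_-$, and on $\F^\perp$ let it be zero. The objective is additive over this decomposition of $\ell^2_k$, and $a_->0$. Therefore $f_{U^-}(X^-)\le f_{U^-}(Y^-)$.

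The operator $S=\Gamma+(X^-)^*X^-\ge0$ vanishes on $\F^\perp$, and $\|S^{1/2}\xi\|=\|Y^+\xi\|$ for $\xi\in\F_1$. Since $\dim\F\le\kappa_+$, there is an isometry $Q:\F\to\Ht_+$ such that $X^+:=QS^{1/2}$ agrees with $Y^+$ on $\F_1$. The tuple $X=X^++X^-$ is feasible.

Finally, $X^+-Y^+$ vanishes on $\F_1\oplus\F^\perp$, while $\Xi$ vanishes on $\F_0$. Hence $\ip{X^+-Y^+}{\Xi}=0$, and
\[
f_{U^+}(X^+)-f_{U^+}(Y^+)=\ip{A(X^+-Y^+)}{X^+-Y^+}\le0.
\]
So $X$ is the required minimizer.
\end{proof}

For the converse we need data that force every solution to have large rank. Let $r\le\min\{\kappa_+,\kappa_-\}$ be finite and let $U\in\HH^r$. A \emph{neutral minimizer} for $U$ is a relaxed minimizer for the problem with $k=r$ and $\Gamma=0$. We call $U$ \emph{nondegenerate} if all its neutral minimizers are injective. The empty tuple counts as nondegenerate.

\begin{lem}\label{neutral}
Let $Y$ be a neutral minimizer for $U\in\HH^r$. Then
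\begin{enumerate}[label=\roman*)]
\item $Y^*U=Y^*A_\rho Y$;
\item $BU\xi\in R(Y)$ for every $\xi\in N(Y)$.
\end{enumerate}
In particular, an injective $U$ with range in $\HH_+$ or in $\HH_-$ is nondegenerate.
\end{lem}

\begin{proof}
The tuple $YM$ is feasible for every $r\times r$ matrix $M$. Differentiating at $M=I$ gives $Y^*(AY-U)=0$. This is i), because $Y^*BY=0$.

Let $0\neq\xi\in N(Y)$ and $\M=(BR(Y))^\perp$. If $y\in\M$ and $\ip{By}{y}=0$, then $Y+\tau y\xi^*$ is feasible for all $\tau\in\mathbb C$. Differentiating at $\tau=0$ gives $\ip{y}{U\xi}=0$.

Since $\dim R(Y)<\kappa_\pm$, the form of $B$ takes both signs on $\M$. A real line through a positive vector in the direction of a negative one contains two distinct neutral vectors, and likewise with the signs reversed. So the neutral vectors span $\M$. Thus $U\xi\in\M^\perp=BR(Y)$, which is ii).

The last assertion holds because $R(Y)$ is neutral for $B$, and so meets $\HH_\pm$ only in $0$.
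\end{proof}

\begin{lem}\label{blow}
Assume that $k<\infty$, $\kappa_-=\infty$, and that Problem 1 is always solvable. Let $0\le r\le\min\{k,\kappa_+\}$, and suppose that some nondegenerate $U\in\D^r$ satisfies $R(U^-)\subseteq\N_-$. Then
\[
\nu_-\ge\min\{k,r+q\}.
\]
The same holds with the signs interchanged and $p$ in place of $q$.
\end{lem}

\begin{proof}
The sign of $\rho$ is not used below, so it suffices to prove the first statement. Take $\Gamma$ diagonal with nonincreasing entries, and write $\Gamma=\Gamma_1\oplus\Gamma_2$ with $\Gamma_1$ of order $r$. For $t>0$, let $tY_t\in\HH^k$ be a solution for the data $(tU,0)$. By Proposition \ref{relax}, $Y_t$ minimizes $f_{(U,0)}$ on $\{Y\in\Ht^k:Y^*BY=t^{-2}\Gamma\}$.

First, $R(Y_t^-)\subseteq\N_-$. Otherwise, move the component of $Y_t$ in $\HH_-\ominus\N_-$ isometrically into the added summand of $\Ht_-$. This preserves the constraint and the linear term, and it lowers the objective by \eqref{strict}.

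Next we let $t\to\infty$. Take a neutral minimizer $X$ for $U$. It is injective, so $S:=(X^+)^*X^+=(X^-)^*X^-$ is invertible. The matrix $\Gamma_2$ has at most $\kappa_+-r$ positive entries. Hence there is $X'\in\Ht^{k-r}$, with entries orthogonal to $R(X^+)\oplus R(X^-)$, such that $X'^*BX'=\Gamma_2$. For large $t$ the tuples
\[
\Big(X^+S^{-1/2}(S+t^{-2}\Gamma_1)^{1/2}+X^-,\ t^{-1}X'\Big)
\]
compete with $Y_t$, and they converge to $(X,0)$. So $\limsup f_{(U,0)}(Y_t)\le f_U(X)$, and $Y_t$ stays bounded by \eqref{coer}.

Along a sequence $t\to\infty$, Lemma \ref{comp} provides $Y=(Y',Y'')\in\Ht^r\times\Ht^{k-r}$ with $Y^*BY=0$ and
\[
f_U(Y')+\ip{A_\rho Y''}{Y''}\le f_U(X).
\]
Thus $Y''=0$ and $Y'$ is a neutral minimizer for $U$, hence injective. It follows that $(Y_t^-)^*Y_t^-\to S'\oplus0$ with $S'$ invertible of order $r$.

Put $q'=\min\{q,k-r\}$ and suppose that $\nu_-<r+q'$. Then there are unit vectors $\xi_t\in N(Y_t^-)$ supported on the first $r$ and the last $q'$ coordinates. They satisfy
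\[
\ip{\Gamma\xi_t}{\xi_t}=t^2\|Y_t^+\xi_t\|^2\ge0.
\]
A limit point $\xi$ lies in $N(S'\oplus0)$, so it is a unit vector supported on the last $q'$ coordinates. The corresponding entries of $\Gamma$ are negative, which contradicts $\ip{\Gamma\xi}{\xi}\ge0$.
\end{proof}

\begin{prop}\label{nec}
If $k<\infty$ and Problem 1 is always solvable, then $\nu_\pm\ge m_\pm$.
\end{prop}

\begin{proof}
Only signs with $\kappa_\pm=\infty$ need attention. If $\kappa_+=\infty$, take $r=\min\{k,\kappa_-\}$ and an injective $U\in\HH_-^r\subseteq\D^r$. Lemmas \ref{neutral} and \ref{blow} give $\nu_+\ge\min\{k,\kappa_-+p\}=m_+$.

Now let $\kappa_-=\infty$, and suppose that $\nu:=\nu_-<m_-$. Then $\nu<k$ and $\nu<\kappa_++q$. The symmetric argument is not available, because $\D_+$ may be small.

\smallskip
\noindent\emph{Case $q>0$.} Take $r=\min\{\nu,\kappa_+\}$ and an injective $U\in\N_-^r\subseteq\D^r$. The same lemmas give $\nu\ge r+q$. This is impossible both for $r=\nu$ and for $r=\kappa_+$.

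\smallskip
\noindent\emph{Case $q=0$.} An injective $U\in\D_+^r$ with $r=\min\{k,\dim\D_+\}$ gives $\nu\ge r$. Hence $\dim\D_+\le\nu<\kappa_+$. By Lemma \ref{dict}, $T$ is not injective and $A_+$ has finite rank. If $A_+\le0$, then $m_-\le s=\dim\D_+\le\nu$, contrary to our assumption.

So the positive spectral subspace $\mathcal P\subseteq\D_+$ of $A_+$ is not zero, and $A\le0$ on $\mathcal Q:=\Ht_+\ominus\mathcal P\neq\{0\}$. Put $r=\nu+1$ and $j=\min\{\nu,\dim\mathcal Q\}$. Then $r\le\min\{k,\kappa_+\}$, $j\geq1$ and $r-j\le\dim\mathcal P$. Choose injective tuples $U_1\in\N_-^j$ and $U_2\in\mathcal P^{r-j}$.

By Lemma \ref{blow}, for each $\varepsilon>0$ the injective tuple $U_\varepsilon=(U_1,\varepsilon U_2)$ has a neutral minimizer $Y_\varepsilon$ which is not injective. By Lemma \ref{neutral} ii), $R(Y_\varepsilon)$ contains a nonzero vector $h_\varepsilon-n_\varepsilon$ with $h_\varepsilon\in R(U_2)$ and $n_\varepsilon\in R(U_1)$. As $R(Y_\varepsilon)$ is neutral, after rescaling we have
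\[
\|h_\varepsilon\|=\|n_\varepsilon\|=1,\qquad Y_\varepsilon^*(h_\varepsilon+n_\varepsilon)=0 .
\]

For every $X\in\Ht^j$ with $X^*BX=0$, comparison with $(X,0)$ gives $f_{U_\varepsilon}(Y_\varepsilon)\le f_{U_1}(X)$. In particular $Y_\varepsilon$ stays bounded as $\varepsilon\to0$. Pass to a sequence along which $h_\varepsilon\to h$, $n_\varepsilon\to n$, and Lemma \ref{comp} applies. The first $j$ entries of the limit tuple form a neutral minimizer $Y$ for $U_1$, and $Y^*(h+n)=0$.

The tuple $Y$ has no component in $\mathcal P$. Otherwise we could apply Lemma \ref{absorb} to its component in $\mathcal Q$, with $C=A|_{\mathcal Q}$, zero linear term and $S=(Y^+)^*Y^+$. This would replace $Y^+$ by a tuple in $\mathcal Q$ with the same Gram matrix and strictly smaller objective.

Hence $Y^*h=0$, and so $Y^*n=0$. But $Y$ is injective and $Y^*U_1=Y^*A_\rho Y$ by Lemma \ref{neutral}, so $Y^*$ is injective on $R(U_1)$. This contradicts $\|n\|=1$.
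\end{proof}

The main result can now be assembled. Only Hypotheses \ref{H} are assumed.

\begin{thm}\label{main}
Let $k$ be finite or, more generally, let $d_+$ and $d_-$ be finite. The following conditions are equivalent:
\begin{enumerate}[label=\roman*)]
\item Problem 1 has a solution for all data in $\KK^k\times\EE^k$;
\item there is $\alpha>0$ such that $[Ty,Ty]\ge\alpha\|y\|^2$ for every $y\in\CV$, and the min--max values $\theta^+_{m_+}$ and $\theta^-_{m_-}$ are attained.
\end{enumerate}
\end{thm}

\begin{proof}
Under \eqref{U}, the attainment condition means $\nu_\pm\ge m_\pm$, by Lemma \ref{dict}. Thus ii) implies i) by Proposition \ref{suff}.

Assume i). Since $p\le d_+$ and $q\le d_-$, the matrix $\Gamma$ has finite rank, and Proposition \ref{unif} gives \eqref{U}. If $k=\infty$, Remark \ref{trunc} lets us replace $k$ by a finite $k'\ge\max\{d_+,d_-,p+q\}$, which leaves $m_\pm$ unchanged. Proposition \ref{nec} completes the proof.
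\end{proof}

For $k=1$ we have $m_\pm=1$, and $\theta_1^\pm$ are the infima of $[Tx,Tx]/|[Vx,Vx]|$ on $\mathcal P^\pm(V)$. Taking $\Gamma=0$ gives \cite[Thm.~4.10]{GMM}, without the assumption that $R(T)$ is closed.

\begin{rem}\label{gap}
The solutions given by Theorem \ref{main} need not come from saddle points of the Lagrangian. Let $k=2$, $\Gamma=0$, $\kappa_\pm\ge2$, $\rho\ge0$ and $\theta_1^+<\theta_2^+$. This can occur for $\HH=\mathbb C^4$. Let $Y$ be a solution for an injective $U\in\HH_-^2$, and suppose that $Y$ minimizes $f_U(X)+\tr(\Lambda X^*BX)$ on $\HH^2$ for some Hermitian $\Lambda$.

Then $A_+Y^+=-Y^+\Lambda$, and $A+\lambda B\ge0$ for each eigenvalue $\lambda$ of $\Lambda$. By Lemma \ref{neutral}, $Y^+$ is injective. So $A_+$ has two independent eigenvectors with eigenvalues at most $\theta_1^+$, contradicting $\theta_1^+<\theta_2^+$.
\end{rem}

\section{Infinitely many right-hand sides}\label{S5}

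If $k=\infty$, $\Gamma$ has finite rank and one index of $\EE$ is finite, then Theorem \ref{main} applies. When both indices are infinite the answer is of a different kind. Under \eqref{U}, Lemma \ref{dict} gives $\theta_\infty^\pm=a_\pm$ and
\[
\sum_j(\theta_\infty^\pm-\theta_j^\pm)=\tr\big((a_\pm I-A_\pm)|_{\N_\pm}\big).
\]

\begin{thm}\label{inf}
Let $k=\kappa_+=\kappa_-=\infty$, let $T$ be bounded below, and let $\Gamma$ be any Hermitian matrix of trace class. The following conditions are equivalent:
\begin{enumerate}[label=\roman*)]
\item Problem 1 has a solution for all data in $\KK^k\times\EE^k$;
\item condition \eqref{U} holds, and $\sum_j(\theta_\infty^\pm-\theta_j^\pm)=\infty$ for both signs.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{ii)$\to$i).} Let $Y$ be a relaxed minimizer. Let $\zeta$ be a unit vector in the added summand of $\Ht_\pm$, and put $v=Y^*\zeta$. Let $n\in\N_\pm$ be a unit eigenvector with eigenvalue $a_\pm-\delta$.

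For $\omega\in\{1,-1\}$, let $\Phi_\omega$ be the unitary which interchanges $n$ and $\omega\zeta$ and fixes their orthogonal complement. It commutes with $B$, so $\Phi_\omega Y$ is feasible. Averaging over $\omega$ gives
\[
0\le\tfrac12\sum_\omega f_U(\Phi_\omega Y)-f_U(Y)=-\delta\|v\|^2+\delta\|Y^*n\|^2+2\re\ip{Y^*n}{U^*n}.
\]
Let $n$ run through an orthonormal eigenbasis of $\N_\pm$. The last two terms are summable, since $Y$ and $U$ are Hilbert--Schmidt and the numbers $\delta$ are bounded. The numbers $\delta$ are not summable, so $v=0$. As $\zeta$ was arbitrary, $Y\in\HH^k$, and $Y$ is a solution.

\smallskip
\emph{i)$\to$ii).} Proposition \ref{unif} gives \eqref{U}; the sign of $\rho$ will play no role. Since $T^\#$ is onto, every $U\in\HH^k$ is admissible. Suppose that one of the series converges, by symmetry the one with the minus sign. We construct data without a solution.

Write $a=a_-$ and $\Gamma=\diag(\gamma_0,\gamma_1,\dots)$. Choose an orthonormal sequence $(h_j)_{j\ge0}$ in $\HH_+$, and an orthonormal sequence $(n_j)_{j\ge1}$ in $\HH_-$ containing an eigenbasis of $\N_-$. Define $\delta_j$ by $An_j=(a-\delta_j)n_j$ if $n_j\in\N_-$, and put $\delta_j=0$ otherwise. Then $\sum\delta_j<\infty$. Since $\theta_1^+>-\rho$ and $\theta_1^->\rho$,
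\begin{equation}\label{room}
\delta:=\sup_j\delta_j=a-\theta_1^-<a+\theta_1^+=:\mu .
\end{equation}

For $j\ge1$ and a parameter $t\ge1$, put
\[
\omega_j=\delta_j+|\gamma_j|+2^{-j},\qquad\beta_j=t\,\omega_j^{1/2},\qquad\alpha_j=(\beta_j^2+\gamma_j)^{1/2}\le(1+t^{-1})\beta_j .
\]
Fix $\alpha_0>0$ with $\tau:=\alpha_0^2-\gamma_0>0$. Define square summable tuples by
\[
v_0=\alpha_0h_0,\quad v_j=\alpha_jh_j+\beta_jn_j,\qquad u_0=(A+aB)v_0,\quad u_j=A_\rho v_j\quad(j\ge1).
\]
For a feasible $Y\in\Ht^k$, write $y_j=v_j+x_j$. The numbers $\ip{By_j}{y_j}$ are prescribed, so $f_U(Y)$ differs by a constant from
\[
F:=\ip{(A+aB)x_0}{x_0}+\sum_{j\ge1}\ip{A_\rho x_j}{x_j}.
\]
Taking $x_0$ of norm $\tau^{1/2}$ in the added summand of $\Ht_-$, and $x_j=0$ for $j\ge1$, gives a feasible tuple with $F=0$. By Proposition \ref{relax}, a solution $Y\in\HH^k$ must therefore have $F\le0$. We show that this is impossible for large $t$.

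The constraint on $y_0$ reads
\begin{equation}\label{y0}
\ip{Bx_0}{x_0}=-\tau-2\re\ip{Bx_0}{v_0}.
\end{equation}
Together with $F\le0$ it gives $\ip{A_\rho x_0}{x_0}\le(a-\rho)(\tau+2\re\ip{Bx_0}{v_0})$. Hence $\|y_0\|\le C$, with $C$ independent of $t$.

For $j\ge1$, the constraint $\ip{By_0}{y_j}=0$ reads
\[
\alpha_j\ip{x_0}{h_j}-\beta_j\ip{x_0}{n_j}+\ip{By_0}{x_j}=0,
\]
and therefore
\begin{equation}\label{cj}
|\ip{x_0}{n_j}|\le(1+t^{-1})|\ip{x_0}{h_j}|+\frac{C\|x_j\|}{t\,\omega_j^{1/2}}.
\end{equation}
Put $\sigma=(\sum_{j\ge1}\|x_j\|^2)^{1/2}$. Since $\delta_j\le\min\{\delta,\omega_j\}$, Minkowski's and Bessel's inequalities give
\[
\Big(\sum_j\delta_j|\ip{x_0}{n_j}|^2\Big)^{1/2}\le(1+t^{-1})\delta^{1/2}\|x_0^+\|+C\sigma/t .
\]
Let $x'$ be the component of $x_0$ in $\HH_-\ominus\N_-$, and let $c>0$ satisfy $A_\rho\ge cI$. Then
\[
F\ge\mu\|x_0^+\|^2+c\sigma^2-\big((1+t^{-1})\delta^{1/2}\|x_0^+\|+C\sigma/t\big)^2+\ip{(A-aI)x'}{x'}.
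\]
By \eqref{room}, for large $t$ the first three terms are a positive definite quadratic form in $(\|x_0^+\|,\sigma)$. So $F\le0$ and \eqref{strict} force $x_0^+=0$, $\sigma=0$ and $x'=0$. By \eqref{cj}, $x_0$ is also orthogonal to $\N_-$. Thus $x_0=0$, which contradicts \eqref{y0}.
\end{proof}

The proof that ii) implies i) does not use that $T$ is bounded below. For $k=\infty$, two situations are left without a characterization: $T$ not bounded below with both indices infinite, and $\Gamma$ of infinite rank with one index finite.

The next example shows that the conditions for different values of $k$ are all distinct, and that the exception in \eqref{m} does occur.

\begin{example}
Let $\HH=\KK=\EE=\ell^2\oplus\ell^2$, with
\[
[x,x]_\EE=\|x^+\|^2-\|x^-\|^2=-[x,x]_\KK,
\]
and let $V=I$ and $\Gamma=0$. For real $\varepsilon_j\to0$ with $|\varepsilon_j|\le\frac12$, put
\[
T=\diag\big((2-\varepsilon_j)^{1/2}\big)\oplus\diag\big((4+\varepsilon_j)^{1/2}\big).
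\]
Then $A_+=\diag(-2+\varepsilon_j)$, $A_-=\diag(4+\varepsilon_j)$, and $A+3B$ is positive definite.
\begin{enumerate}[label=\alph*)]
\item Let $\varepsilon_j=0$ for $j\le n$ and $\varepsilon_j=1/(2j)$ for $j>n$. Then $\nu_\pm=n$, and the problem is always solvable exactly when $k\le n$.
\item Let $\varepsilon_j=-j^{-\beta}/2$ with $\beta>0$. The problem is always solvable for every finite $k$. For $k=\infty$ it is always solvable exactly when $\beta\le1$.
\item In a) take $n=1$, and replace the first summand of $T$ by an orthogonal projection of rank one. Now $\nu_+=\infty$ and $m_-=s=1$. The problem is always solvable for every finite $k$, although $\theta_2^-$ is not attained. With $\Gamma=-I$ instead, it is always solvable only for $k=1$.
\end{enumerate}
\end{example}

\section{Application: The indefinite Procrustes problem}\label{S6}

Let $G$ be an invertible indefinite selfadjoint operator on $\HH$. Then $(\HH,\ip{G\,\cdot}{\cdot})$ is a Krein space; let $\kappa_\pm$ be its indices. Given $\Gamma$ with $p\le\kappa_+$ and $q\le\kappa_-$, the indefinite Procrustes problem asks for a point of
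\[
\mathcal S_\Gamma=\{Y\in\HH^k:Y^*GY=\Gamma\}
\]
nearest to a given $W\in\HH^k$. The set $\mathcal S_\Gamma$ is \emph{proximinal} if such a point exists for every $W$. When $\kappa_\pm=\infty$, put $b_\pm=\max\sigma_{\rm ess}(\pm G)$.

\begin{cor}
\begin{enumerate}[label=\roman*)]
\item Let $k<\infty$. Then $\mathcal S_\Gamma$ is proximinal if and only if, for each sign with $\kappa_\pm=\infty$, the operator $\pm G$ has at least $d_\pm$ eigenvalues in $[b_\pm,\infty)$, counted with multiplicity.
\item Let $k=\kappa_+=\kappa_-=\infty$. Then $\mathcal S_\Gamma$ is proximinal if and only if neither $G-b_+I$ nor $-G-b_-I$ has a positive part of trace class.
\end{enumerate}
\end{cor}

\begin{proof}
Take $\KK=\HH$, $\EE=(\HH,\ip{G\,\cdot}{\cdot})$ and $T=V=I$. Hypotheses \ref{H} and \eqref{U} hold, $m_\pm=d_\pm$, and we may take $\rho=0$. Then $\HH_\pm$ are the positive and negative spectral subspaces of $G$, and $A_\pm=|G|^{-1}|_{\HH_\pm}$. So $a_\pm=1/b_\pm$.

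For eigenvalues $\lambda\in[b_\pm,\|G\|]$ of $\pm G$, the quantities $1/b_\pm-1/\lambda$ and $\lambda-b_\pm$ are comparable. Both statements now follow from Lemma \ref{dict} and Theorems \ref{main} and \ref{inf}.
\end{proof}

For instance, if $G^2=I$ and $\kappa_+=\kappa_-=\infty$, then $\mathcal S_\Gamma$ is proximinal for every finite $k$, and it is never proximinal for $k=\infty$.

\begin{thebibliography}{99}

\bibitem{AI} T.~Ya.~Azizov, I.~S.~Iokhvidov, \emph{Linear Operators in Spaces with an Indefinite Metric}, Wiley, 1989.

\bibitem{Beck} A.~Beck, \emph{Quadratic matrix programming}, SIAM J. Optim. 17 (2007), 1224--1238.

\bibitem{CMM} M.~Contino, A.~Maestripieri, S.~Marcantognini, \emph{Weighted operator least squares problems and the $J$-trace in Krein spaces}, arXiv:1902.04492.

\bibitem{GMM} S.~Gonzalez Zerbo, A.~Maestripieri, F.~Mart\'inez Per\'ia, \emph{Indefinite least squares with a quadratic constraint}, arXiv:2201.02442.

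\bibitem{GMMp} S.~Gonzalez Zerbo, A.~Maestripieri, F.~Mart\'inez Per\'ia, \emph{Linear pencils and quadratic programming problems with a quadratic constraint}, arXiv:2201.02439.

\bibitem{GMMq} S.~Gonzalez Zerbo, A.~Maestripieri, F.~Mart\'inez Per\'ia, \emph{Quadratic programming with one quadratic constraint in Hilbert spaces}, arXiv:2303.05204.

\bibitem{KV} J.~Kova\v c-Striko, K.~Veseli\'c, \emph{Trace minimization and definiteness of symmetric pencils}, Linear Algebra Appl. 216 (1995), 139--158.

\bibitem{LL} X.~Liang, R.-C.~Li, \emph{On generalizing trace minimization principles, II}, arXiv:2303.13092.

\bibitem{LS} E.~H.~Lieb, B.~Simon, \emph{The Hartree--Fock theory for Coulomb systems}, Comm. Math. Phys. 53 (1977), 185--194.

\bibitem{Lions} P.-L.~Lions, \emph{The concentration-compactness principle in the calculus of variations. The locally compact case, part 1}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 1 (1984), 109--145.

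\bibitem{Ph} R.~R.~Phelps, \emph{Convex Functions, Monotone Operators and Differentiability}, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

\bibitem{RS} M.~Reed, B.~Simon, \emph{Methods of Modern Mathematical Physics IV: Analysis of Operators}, Academic Press, 1978.

\bibitem{Sch} P.~H.~Sch\"onemann, \emph{A generalized solution of the orthogonal Procrustes problem}, Psychometrika 31 (1966), 1--10.

\bibitem{TS} D.~V.~Tiep, N.~T.~Son, \emph{A Riemannian gradient descent method for optimization on the indefinite Stiefel manifold}, arXiv:2410.22068.

\end{thebibliography}

\end{document}
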